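\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\BL}{\ell_2^{BL}}

\title{The closed equation for band-limited extensions of one-sided sequences: a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The paper gives a short self-contained proof of a corrected form of Dokuchaev's theorem on optimal band-limited extension of one-sided square-summable sequences. For a Tikhonov parameter $\rho>0$, the theorem is proved in full, and its stability constant $1+\rho^{-1}$ is lowered to the best possible value $1/(2\sqrt{\rho(1+\rho)})$. For $\rho=0$, the original statement is false, and the unit impulse is a counterexample. In this case, we prove that the conclusion holds exactly when the input is itself the past of a band-limited sequence.
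\end{abstract}

\section{Introduction}
We consider forecasting of a real square-summable sequence known at the times $t\le0$. In \cite{D}, Dokuchaev proposed to fit a band-limited sequence to these data by least squares, with a penalty of weight $\rho\ge0$ on its energy, and to take its values at $t>0$ as the forecast. The main result there is Theorem 2, whose case $\rho=0$ is also stated as Theorem 1. It asserts that, for every input and every $\rho\ge0$, the forecast is the unique solution of a linear equation whose only unknowns are the future values.

This assertion cannot be proved as printed, because it fails for $\rho=0$ (Corollary \ref{cor} below). We prove it in every case where it is true. For $\rho>0$, this means all inputs, and we obtain a stronger estimate (Theorem \ref{thR}). For $\rho=0$, it means the inputs that can be fitted without error (Theorem \ref{th0}). We are not aware of an earlier correction.

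Extrapolation by alternate limiting in time and in frequency goes back to \cite{G,P}. In \cite{Y}, it was formulated for two orthogonal projections in a Hilbert space. Regularized versions were studied in \cite{ADDD,SH}. In \cite{F}, a linear system was used to recover finitely many missing samples. The closest works are \cite{D} and its generalization \cite{D2}, which contain the only proofs of the theorem known to us. Both first seek a minimizer, starting from the claim that the pasts of band-limited sequences form a closed subspace. They then derive the equation through auxiliary minimization problems on the whole time axis. Uniqueness of a band-limited extension is taken from the boundary uniqueness theorem for Hardy spaces.

Our argument needs none of these three steps. One expansion of a square shows that minimizing is \emph{equivalent} to solving the equation, so only the equation has to be studied. For $\rho>0$, it is solved by a geometric series, as in \cite{D}, and the sharp estimate is the Pythagorean theorem applied after a reflection. For $\rho=0$, the equation says that a certain high-frequency sequence is one-sided. The powers of one first-order filter show that such a sequence is zero.

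The individual tools are classical. The expansion is the usual derivation of the normal equation of Tikhonov regularization \cite{EHN}; this equation appears as a necessary condition in \cite[(V.3)]{D}. Passing from projections to reflections is familiar from splitting methods \cite{LM}. Taking powers of an analytic function is a standard device in uniqueness theorems; compare \cite{O}. The contribution here is the shorter route, the correction at $\rho=0$, and the sharp constant.

\section{Some definitions and background}
Let $\ell_2$ be the Hilbert space of real square-summable sequences on $\mathbb Z$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Let $\ell_2^-$ and $\ell_2^+$ consist of the sequences supported on $\{t\le0\}$ and on $\{t>0\}$, respectively. We write $I$ for the identity and $Q$ for the orthogonal projection onto $\ell_2^+$.

For $v\in\ell_2$, the Z-transform $V(z)=\sum_t v(t)z^{-t}$ is a square-integrable function on the unit circle, and
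\begin{equation}\label{inv}
v(t)=\frac1{2\pi}\int_{-\pi}^{\pi}V(e^{i\omega})e^{i\omega t}\,d\omega .
\end{equation}

Throughout, $\Omega\in(0,\pi)$ is fixed. Let $H(e^{i\omega})=1$ for $|\omega|\le\Omega$, and let $H(e^{i\omega})=0$ for $\Omega<|\omega|\le\pi$. The ideal low-pass filter $P$ multiplies the Z-transform by $H$. Equivalently, it is the convolution with $h(t)=\sin(\Omega t)/(\pi t)$, where $h(0)=\Omega/\pi$. By Parseval's identity, $P$ is an orthogonal projection. It commutes with shifts and with time reversal.

The elements of $\BL=P\ell_2$ are called \emph{band-limited}. We call $x\in\ell_2^-$ a \emph{trace} if $x=u-Qu$ for some $u\in\BL$.

\begin{proposition}\label{propU}
Let $v\in\ell_2^+$ or $v\in\ell_2^-$. If $Pv=v$ or $Pv=0$, then $v=0$.
\end{proposition}

This is a special case of the classical uniqueness theorem of F.~and M.~Riesz. We do not rely on that theorem; a direct proof is given in Section \ref{secP}. The possibility of deducing such a statement from causal predictors \cite{D12} was pointed out in \cite{D}, and our proof is a simple realization of this idea.

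\section{The main results}
Let $x\in\ell_2^-$ be the observed sequence, continued by zero, and let $\rho\ge0$. The approximation problem of \cite{D} is
\begin{equation}\label{min}
\begin{aligned}
&\text{Minimize}\quad J(u)=\|u-Qu-x\|^2+\rho\|u\|^2\\
&\text{over}\quad u\in\BL .
\end{aligned}
\end{equation}
Define $A:\ell_2^+\to\ell_2^+$ and $a:\ell_2^-\to\ell_2^+$ by $Ay=QPy$ and $a(x)=QPx$. The closed equation of \cite{D} is $(1+\rho)y=Ay+a(x)$, that is,
\begin{equation}\label{eq}
(1+\rho)y=QP(x+y),\qquad y\in\ell_2^+ .
\end{equation}
(In \cite{D}, elements of $\ell_2^+$ may be non-zero at $t=0$. This makes no difference, since the equation forces $y(0)=0$.)

\begin{lemma}\label{lem}
For any $\rho\ge0$ and $x\in\ell_2^-$, the map $u\mapsto Qu$ is a bijection from the set of minimizers in (\ref{min}) onto the set of solutions of (\ref{eq}). Its inverse is $y\mapsto(1+\rho)^{-1}P(x+y)$.
\end{lemma}

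The lemma allows both sets to be empty.

\subsection{Existence and uniqueness without regularization}
\begin{theorem}\label{th0}
Let $\rho=0$ and $x\in\ell_2^-$. The following are equivalent:
\begin{enumerate}
\item[(i)] problem (\ref{min}) has a minimizer $\widehat x$;
\item[(ii)] equation (\ref{eq}) has a solution $\widehat y$;
\item[(iii)] $x$ is a trace.
\end{enumerate}
If these conditions hold, then $\widehat x$ and $\widehat y$ are unique, $\widehat y=Q\widehat x$, and $\widehat x=x+\widehat y$.
\end{theorem}

In particular, $I-A$ is injective. For a trace $x$, we may therefore write $\widehat y=(I-A)^{-1}a(x)$, with the inverse defined on the range of $I-A$.

\begin{corollary}\label{cor}
Let $\rho=0$. If $x\in\ell_2^-$ is non-zero and finitely supported, then (\ref{min}) has no minimizer and (\ref{eq}) has no solution. The traces form a dense proper subspace of $\ell_2^-$.
\end{corollary}

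Thus Lemma 1 and Theorem 1 of \cite{D} are false as stated, and so is the case $\rho=0$ of Lemma 2 and Theorem 2 there. The error is in the proof of Lemma 1 of \cite{D}. It applies the bounded inverse theorem to a bijection onto the space of traces in order to show that this space is closed. However, that theorem requires the target space to be complete, and by Corollary \ref{cor} it is not.

\subsection{Regularized setting}
For $\rho>0$, no restriction on the input is needed. Put $A_\rho=(1+\rho)^{-1}A$ and $a_\rho=(1+\rho)^{-1}a$.

\begin{theorem}\label{thR}
Let $\rho>0$ and $x\in\ell_2^-$. Then (\ref{min}) has a unique minimizer $\widehat x_\rho$, equation (\ref{eq}) has a unique solution $y_\rho$, and
\[
y_\rho=Q\widehat x_\rho=(I-A_\rho)^{-1}a_\rho(x).
\]
Moreover,
\begin{equation}\label{est}
\|y_\rho\|\le\frac{\|x\|}{2\sqrt{\rho(1+\rho)}} .
\end{equation}
\end{theorem}

The constant in (\ref{est}) is less than $1/(2\rho)$. Hence (\ref{est}) implies the estimate $\|y_\rho\|\le(1+\rho^{-1})\|x\|$ of \cite{D}.

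\section{Numerical stability and robustness}
Let $\rho>0$. By linearity and (\ref{est}), an error $\eta\in\ell_2^-$ in the input changes the forecast by at most $\|\eta\|/(2\sqrt{\rho(1+\rho)})$. This covers both noise and removal of old observations. The next statement shows that the bound cannot be improved, and that the failure at $\rho=0$ cannot be repaired by passing to a limit in $\ell_2$. It is not used in the proofs of the main results.

\begin{proposition}\label{propS}
\begin{enumerate}
\item[(i)] For every $\rho>0$ and $\Omega\in(0,\pi)$, the constant in (\ref{est}) is the smallest one valid for all $x\in\ell_2^-$.
\item[(ii)] Let $x\in\ell_2^-$ and $\rho\to0+$. If $x$ is a trace, then $\|y_\rho-\widehat y\|\to0$. Otherwise, $\|y_\rho\|\to\infty$.
\end{enumerate}
\end{proposition}

\section{Proofs}\label{secP}
The first four proofs below make up the entire argument for Theorems \ref{th0} and \ref{thR}.

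\medskip
\emph{Proof of Proposition \ref{propU}.}
Suppose that $v\ne0$. After a shift and possibly a time reversal, we may assume that $v(t)=0$ for $t<0$ and $v(0)\ne0$. Take distinct $r,s\in(-1,1)$ with $r+s=2\cos\Omega$, and let
\[
G(z)=\frac{z-r}{z-s}.
\]
We have
\[
|e^{i\omega}-r|^2-|e^{i\omega}-s|^2=2(r-s)(\cos\Omega-\cos\omega).
\]
Choose $r>s$ if $Pv=v$, and $r<s$ if $Pv=0$. Then $|G|<1$ almost everywhere on the part of the unit circle where $V\ne0$. Since $|s|<1$, each power $G^n$, $n\ge1$, is a power series in $z^{-1}$ that converges absolutely on the circle and has constant term $1$. By (\ref{inv}) and dominated convergence,
\[
v(0)=\frac1{2\pi}\int_{-\pi}^{\pi}G(e^{i\omega})^nV(e^{i\omega})\,d\omega\to0
\]
as $n\to\infty$. This is a contradiction. $\Box$

\medskip
\emph{Proof of Lemma \ref{lem}.}
Let $u,v\in\BL$. Expanding the squares and using $Pu=u$ and $Pv=v$, we get
\[
J(u+v)-J(u)=2(g,v)+\|v-Qv\|^2+\rho\|v\|^2,
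\]
where $g=(1+\rho)u-P(x+Qu)\in\BL$. Hence $u$ is a minimizer if and only if $g=0$; for necessity, take $v=-\varepsilon g$ with small $\varepsilon>0$. Now consider the system
\[
y=Qu,\qquad(1+\rho)u=P(x+y)
\]
for $(u,y)\in\BL\times\ell_2^+$. Each unknown determines the other. Eliminating $y$ gives $g=0$, and eliminating $u$ gives (\ref{eq}). $\Box$

\medskip
\emph{Proof of Theorem \ref{th0}.}
For $y\in\ell_2^+$, let $v=(I-P)(x+y)$. Equation (\ref{eq}) with $\rho=0$ says that $Qv=0$, i.e., $v\in\ell_2^-$. Since $Pv=0$, this is equivalent to $v=0$ by Proposition \ref{propU}. So $y$ is a solution if and only if $x+y\in\BL$, and (ii) is equivalent to (iii). The difference of two solutions belongs to $\BL\cap\ell_2^+$, so it is zero by Proposition \ref{propU}. Lemma \ref{lem} gives the remaining assertions. $\Box$

\medskip
\emph{Proof of Theorem \ref{thR}.}
Since $P$ and $Q$ are orthogonal projections, $\|A_\rho\|\le(1+\rho)^{-1}<1$. Hence $I-A_\rho$ has the inverse $\sum_{k\ge0}A_\rho^k$, and (\ref{eq}) has the unique solution $y_\rho=(I-A_\rho)^{-1}a_\rho(x)$. Lemma \ref{lem} gives the assertions about $\widehat x_\rho$. Further, $Q(x+y_\rho)=y_\rho$, so (\ref{eq}) can be rewritten as
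\[
(1+2\rho)y_\rho=Q(2P-I)(x+y_\rho).
\]
The reflection $2P-I$ preserves the norm, and $x\perp y_\rho$. Therefore
\[
(1+2\rho)^2\|y_\rho\|^2\le\|x\|^2+\|y_\rho\|^2,
\]
which is (\ref{est}). $\Box$

\medskip
\emph{Proof of Corollary \ref{cor}.}
A band-limited extension of a finitely supported $x$ is a shift of an element of $\ell_2^+$, so it is zero by Proposition \ref{propU}. Thus a non-zero finitely supported $x$ is not a trace, and Theorem \ref{th0} applies. Next, if $w\in\ell_2^-$ is orthogonal to all traces, then $(w,u)=(w,u-Qu)=0$ for all $u\in\BL$. Hence $Pw=0$, and $w=0$ by Proposition \ref{propU}. This proves density. $\Box$

\medskip
\emph{Proof of Proposition \ref{propS}.}
(i) We use the Hartman--Wintner theorem \cite{HW}: the semi-infinite Toeplitz matrix formed by the Fourier coefficients of a bounded real measurable function $\varphi$ on the circle has spectrum $[\operatorname{ess\,inf}\varphi,\operatorname{ess\,sup}\varphi]$. Thus the self-adjoint operator $A=\{h(t-m)\}_{t,m>0}$ has spectrum $[0,1]$.

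We have $y_\rho=Kx$, where $K=((1+\rho)I-A)^{-1}a$. On $\ell_2^+$,
\[
aa^*=QP(I-Q)P=A-A^2 .
\]
Hence $KK^*=f(A)$ with $f(\lambda)=\lambda(1-\lambda)/(1+\rho-\lambda)^2$, and
\[
\|K\|^2=\max_{[0,1]}f\ge f\Bigl(\frac{1+\rho}{1+2\rho}\Bigr)=\frac1{4\rho(1+\rho)} .
\]

(ii) If $x$ is a trace, then $a(x)=(I-A)\widehat y$, and so
\[
\widehat y-y_\rho=\rho\,((1+\rho)I-A)^{-1}\widehat y .
\]
The functions $\rho/(1+\rho-\lambda)$ are bounded by $1$ on $[0,1]$ and tend to zero for $\lambda<1$. By Theorem \ref{th0}, $1$ is not an eigenvalue of $A$. The spectral theorem now gives $\|y_\rho-\widehat y\|\to0$.

Finally, suppose that $y_\rho$ is bounded along some sequence $\rho\to0+$. Then a subsequence converges weakly, and its limit solves (\ref{eq}) with $\rho=0$. By Theorem \ref{th0}, $x$ is a trace. $\Box$

\section{An example}
For the unit impulse $x$ at $t=0$, the breakdown at $\rho=0$ can be seen explicitly from the classical Wiener--Hopf factorization. Let $\rho>0$, and put
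\[
L=\log(1+\rho^{-1}),\qquad F(z)=\sum_{t>0}h(t)z^{-t}.
\]
Almost everywhere on the unit circle, $H=h(0)+F+\overline F$ and $1+\rho-H=(1+\rho)e^{-LH}$. For $|z|>1$, the real part of $F$ is the Poisson integral of the bounded function $(H-h(0))/2$. Therefore $e^{\pm LF}$ are bounded and analytic there, and equal to $1$ at infinity. In particular, $e^{LF}$ is the Z-transform of $x+y$ for some $y\in\ell_2^+$. On the circle,
\[
(1+\rho-H)e^{LF}=(1+\rho)e^{-Lh(0)}\,\overline{e^{-LF}},
\]
and the right-hand side is the Z-transform of an element of $\ell_2^-$. This is equation (\ref{eq}), so $y=y_\rho$. The coefficient of $z^{-1}$ in $e^{LF}$ gives
\[
y_\rho(1)=\frac{\sin\Omega}{\pi}\log\Bigl(1+\frac1\rho\Bigr).
\]
Hence even the one-step forecast diverges as $\rho\to0+$.

\section{Discussion and future development}
The penalty in (\ref{min}) is needed for existence as well as for stability. Without it, the infimum is zero for every input, by density of the traces, and it is attained only for traces. The truncation estimate in Theorem 3 of \cite{D} and the numerical experiments there use $\rho>0$, so the counterexample does not affect them.

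The proofs of Lemma \ref{lem} and Theorem \ref{thR} use only that $P$ and $Q$ are orthogonal projections in a real Hilbert space and that $Qx=0$. They apply unchanged to other frequency bands, to arbitrary sets of missing times, and to the multidimensional indices considered in \cite{D2}. Theorem \ref{th0} and the sharpness of (\ref{est}) use the half-line structure, and we do not claim them in that generality.

It would be useful to find conditions on a trace $x$, checkable from the observations, that give a rate of convergence in Proposition \ref{propS}(ii). Together with (\ref{est}), such a rate would indicate how to choose $\rho$ for a given noise level.

\end{document}
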